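\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Convex Separable Problems over Polyhedra: Polynomially Many Water-Filling Equations or No Finite Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
D'Amico, Sanguinetti and Palomar showed that a separable convex problem with triangular linear constraints and box constraints is solved exactly by finitely many scalar water-filling equations. We determine all systems of linear constraints with this property. They are those that define polybasic polyhedra, whose edges change at most two variables at a time. For $N$ variables and $M$ constraints, $O(N^9\log^3M)$ equations suffice, whatever the strictly convex costs and the coefficients. For any other polyhedron, no finite deterministic procedure of this kind exists. For networks with gains, the computation between equations is polynomial as well. This covers energy harvesting with lossy storage and lossy transfer on any topology.
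\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{Q}
(\mathcal Q):\quad \min_x\ \sum_{n=1}^N f_n(x_n)\quad\text{subject to}\quad x\in\X,\qquad l_n\le x_n\le u_n\quad (n=1,\dots,N).
\end{equation}
The polyhedron $\X$ is defined by $M\ge2$ linear inequalities with real coefficients, and the bounds may be infinite. Each $f_n$ is finite and strictly convex on $(l_n,u_n)$ and is extended to the endpoints by continuity, possibly with value $+\infty$. It need not be differentiable. Fixed variables, with $l_n=u_n$ and zero cost, are allowed.

Let $\xi_n(\sigma)$ be the minimizer of $f_n(x)+\sigma x$ on $[l_n,u_n]$, or the appropriate infinite endpoint if the minimum is not attained. The function $\xi_n$ is continuous and non-increasing, with limits $u_n$ at $-\infty$ and $l_n$ at $+\infty$. We call $\sigma^\star\in\mathbb R^N$ a \emph{multiplier} if
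\begin{equation}\label{kkt}
x_n^\star=\xi_n(\sigma_n^\star)\quad(n=1,\dots,N)\qquad\text{defines a maximizer of $\sigma^\star\cdot x$ over $\X$.}
\end{equation}
Then $x^\star$ is the unique solution of $(\mathcal Q)$. We assume throughout that a multiplier exists. This holds, for instance, if the minimum is attained and $\X$ meets the interior of the box.

\subsection{Motivation and contributions}

D'Amico, Sanguinetti and Palomar \cite[Theorem 1 and Lemma 3]{DSP} treat the constraints $\sum_{n\le j}x_n\le\rho_j$, $j=1,\dots,N$. They give the solution in the form \eqref{kkt} and compute $\sigma^\star$ from $O(N^2)$ equations
\begin{equation}\label{wf}
\sum_{n\in I}a_n\,\xi_n(a_n\mu)=b
\end{equation}
in one unknown $\mu$, with all $a_n=1$. For arbitrary nonzero weights we call \eqref{wf} a \emph{water-filling equation}. It is the optimality condition of a problem with the single linear constraint $\sum_{n\in I}a_nx_n=b$.

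We ask for which $\X$ such an exact reduction to scalar equations is possible. A procedure knows $\X$ and the box, and learns about the costs only through \emph{queries}. A query either evaluates some $\xi_n$ at a point or solves one equation \eqref{wf}. Solving means returning the root of least absolute value, or reporting that there is none. (With unbounded boxes, a point at which terms $+\infty$ and $-\infty$ both occur counts as a root.)

Theorem~\ref{main} answers the question for every polyhedron. If $\X$ is polybasic, the number of queries needed is polynomial in $N$ and $\log M$, with no dependence on an accuracy, a condition number or the size of the coefficients. Otherwise no finite deterministic procedure exists. Theorem~\ref{net} also bounds the remaining computation when $\X$ describes a network with gains.

\subsection{Related work}

Nested constraints admit fast specialized algorithms \cite{Hoch,PS,VGJ}, and \cite{VGJ} allows both lower and upper bounds on the partial sums. The closest earlier result on wider constraint classes is the decomposition algorithm of Fujishige \cite{Fuj} and Groenevelt \cite{Gro}. It minimizes arbitrary separable convex costs over a polymatroid through $O(N)$ single-constraint problems. It relies on the fact that any two variables are exchanged at one fixed rate. In a polybasic polyhedron, a notion due to Fujishige, Makino, Takabatake and Kashiwabara \cite{FMTK}, the rate may differ from edge to edge.

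Varying rates have been studied mostly on networks with gains. Strongly polynomial algorithms exist for linear objectives \cite{V17,OV,DKNOV} and for particular market models \cite{O10,GTV}. For general concave objectives, V\'egh \cite{V14} finds $\epsilon$-approximate solutions in a time that depends on $\log(1/\epsilon)$ and on the data. His exact oracle framework \cite{V16} concerns flows without gains, and the extension of Tardos's theorem in \cite{CLM} concerns quadratic costs. Water-filling policies for specific lossy energy harvesting models appear in \cite{TY12,OSU,TY15}. We know of no earlier exact method for arbitrary costs with a polynomial, data-independent number of scalar equations, even on networks with gains.

Several of our tools are borrowed. Piecewise linear models with proximity bounds go back at least to \cite{HS}. Contracting an arc whose flow exceeds the current error comes from \cite{O93,V17,OV}, and the role of one-sided errors under gains is explained in \cite{OV}. Exact trial solutions are used to skip scales in \cite{V16}. Lemma~\ref{lazy} is an application of Clarkson's reweighting method \cite{Cla}. The main new step is Lemma~\ref{progress}, which shows that binary searches over vertex coordinates and two-block equations always lead to a contraction or to the solution.

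\subsection{Organization}

Section II develops the tools, and Section III states the theorems and the algorithm. Section IV gives the picture behind them, Section V gives applications, and Section VI concludes. The proofs are in the appendices.

\section{Preliminary results and discussions}

\subsection{Polybasic polyhedra}

For a polyhedron $\Z$, let $T(z)$ be the cone generated by $\Z-z$, where $z\in\Z$. Let $\Phi(p)$ be the set of maximizers of $p\cdot z$ over $\Z$. Call a vector \emph{sparse} if it has at most two nonzero entries. We say that $\Z$ is \emph{polybasic} if every $T(z)$ is generated by sparse vectors. When $\Z$ has a vertex, this means that all its edges, bounded or not, have sparse directions, as in \cite{FMTK}.

Tangent cones commute with Minkowski sums and linear maps. The class is therefore closed under sums, and under linear maps with one nonzero entry per column. It contains the polymatroids. It also contains the constraint set of \cite{DSP}, which is a translate of the cone generated by $-e_N$ and the vectors $e_{j+1}-e_j$, where $e_j$ is the $j$th unit vector.

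The following inequality is closely related to the submodularity of the support function established in \cite{FMTK}.

\begin{lemma}\label{subst}
Let $\Z$ be polybasic, $y\in\Phi(q)$, $y'\in\Phi(q')$ and $\lambda>0$. Put $J=\{k:q_k\ne0,\ q'_k/q_k<\lambda\}$. Then $\sum_{k\in J}q_k(y_k-y'_k)\ge0$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

In the rest of this section $\X$ is polybasic. The box is assumed bounded until Section II-E.

\subsection{Blocks}

Take a partition $I_1,\dots,I_m$ of the indices and weights $a_n\ne0$. Define
\[
(Lx)_i=\sum_{n\in I_i}a_nx_n,\qquad \Z=L\X,\qquad z^\star=Lx^\star,\qquad d_i(\mu)=\sum_{n\in I_i}a_n\xi_n(a_n\mu).
\]
Then $\Z$ is polybasic, each $d_i$ is continuous and non-increasing, and $d_i(\mu)=b$ is a water-filling equation. From now on $T$ and $\Phi$ refer to this $\Z$. Put
\[
\Pi=\{p\in\mathbb R^m:\ z^\star\in\Phi(p),\ \ d_i(p_i)=z_i^\star\text{ for all }i\}.
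\]
The weighted partition is \emph{valid} if some multiplier has the form $\sigma_n=a_np_i$ for $n\in I_i$. Such a $p$ lies in $\Pi$. For a valid partition, every other $p'\in\Pi$ gives a multiplier in the same way. Indeed, all terms of $d_i$ are non-increasing, so $d_i(p'_i)=d_i(p_i)$ forces equality term by term.

We work only with valid partitions, and let $p^\star$ be an element of $\Pi$ of least $\ell_1$ norm. If we learn that $p_j^\star=rp_i^\star$ for a known $r\ne0$, we can \emph{merge} $I_j$ into $I_i$, multiplying its weights by $r$. The new partition is valid.

Choose one point in each minimal face of $\X$, and let $\V$ be the image of these points under $L$. Then $|\V|\le M^N$, and $\V$ meets every nonempty face of $\Z$. For $w\in\V$ and $i\neq j$, the planar cone $T(w)\cap\operatorname{span}(e_i,e_j)$ has at most two boundary rays. Let $\Gamma$ consist of $1$ and all ratios $|g_j/g_i|$ for such rays $g$ with $g_ig_j\ne0$. This set is closed under reciprocals, and $|\Gamma|\le2m^2|\V|$.

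Given $p$ and $w\in\V\cap\Phi(p)$, write $i\to j$ if $i\ne j$, $p_ip_j\ne0$ and $e_j/p_j-e_i/p_i\in T(w)$. If $i\to j\to k$ and $i\ne k$, then $i\to k$.

\begin{lemma}\label{exch}
If $i\to j$, then $|p_i/p_j|\in\Gamma$. For every $z\in\Phi(p)$, the vector $(p_k(z_k-w_k))_k$ is a nonnegative combination of the vectors $e_j-e_i$ with $i\to j$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

\subsection{Staircase models}

Let $\bar x$ be the average of $2N$ points that minimize and maximize the individual coordinates over the constraint set of $(\mathcal Q)$. For each $n$, either $l_n<\bar x_n<u_n$ or $\bar x_n=x_n^\star$. In both cases $\bar x_n$ is a value of $\xi_n$. Put $\bar z=L\bar x$. By the intermediate value theorem, $\bar z_i$ is a value of $d_i$.

A \emph{grid} $G$ consists of finite sets $G_i\subset\mathbb R$ of \emph{levels}, with $G_i$ containing $\bar z_i$ and $o_i:=d_i(0)$. We write $|G|=\sum_i|G_i|$. The levels cut the line into open \emph{cells}, two of them unbounded. Let $\tau_i(\ell)$ be the root of least absolute value of $d_i(\mu)=\ell$. If there is no root, or $\ell$ is infinite, put $\tau_i(\ell)=+\infty$ for $\ell<o_i$ and $\tau_i(\ell)=-\infty$ for $\ell>o_i$.

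The \emph{price} of a cell is the value of $\tau_i$ at its endpoint farther from $o_i$. Cell prices are non-increasing from left to right. They are positive to the left of $o_i$ and negative to its right. Let $\varphi_i$ be the closed convex piecewise linear function with $\varphi_i(o_i)=0$ whose slope on each cell is minus the price. It equals $+\infty$ on cells of infinite price, so its domain is a compact interval containing $\bar z_i$.

The \emph{model} is the linear program $\min_{z\in\Z}\sum_i\varphi_i(z_i)$. It has a solution $z$, and there is a vector $p$ with
\begin{equation}\label{mk}
z\in\Phi(p),\qquad -p_i\in\partial\varphi_i(z_i)\quad(i=1,\dots,m).
\end{equation}
We call $(z,p)$ a \emph{model pair} if $p$ has least $\ell_1$ norm subject to \eqref{mk}. Its \emph{error} is
\[
\eps=\sum_kp_k\bigl(z_k-d_k(p_k)\bigr).
\]

\begin{lemma}\label{model}
A model pair has the following properties for every $k$.
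\begin{enumerate}
\item[(i)] $z_k$ lies between $o_k$ and $d_k(p_k)$. In particular, every term of $\eps$ is nonnegative.
\item[(ii)] Suppose $\ell\in G_k$ and $p_kd_k(\theta p_k)\le p_k\ell$ for some $\theta\in[0,1)$. Then $p_kz_k\le p_k\ell$. If moreover $z_k=\ell$, then $-\theta'p_k\in\partial\varphi_k(z_k)$ for all $\theta'\in[\theta,1]$.
\item[(iii)] $p_k^\star$ lies between $0$ and $p_k$, and $0\le p_k(z_k^\star-d_k(p_k))\le\eps$.
\end{enumerate}
If $\eps=0$, then $p\in\Pi$.
\end{lemma}

\begin{lemma}\label{walk}
From a model pair and the values $d_k(p_k)$ one can find, without further queries, one of the following:
\begin{enumerate}
\item[(i)] indices $i\ne j$ with $p_ip_j\ne0$ and $p_j^\star=(p_j/p_i)p_i^\star$;
\item[(ii)] a point $w\in\V\cap\Phi(p)$ with $|p_k(z_k-w_k)|\le2^m\eps$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix B for both lemmas.\end{proof}

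Our grids will be exponentially large, but few of their prices have to be computed.

\begin{lemma}\label{lazy}
For a given grid, a model pair can be found with $O(m^3\log(2|G|))$ water-filling equations.
\end{lemma}
\begin{proof}See Appendix C.\end{proof}

\subsection{Thresholds for two blocks}

Fix a \emph{center} $c\in\mathbb R^m$. A \emph{type} is a tuple $\kappa=(i,j,\alpha,\beta)$ with $i\ne j$ and $\alpha,\beta\in\{-1,1\}$. For $\mu\ge0$ put
\[
S(\mu)=\alpha\bigl(c_i-d_i(\alpha\mu)\bigr),\qquad R(\mu)=\beta\bigl(d_j(\beta\mu)-c_j\bigr).
\]
Thus $S$ is non-decreasing and $R$ is non-increasing. With $r^+=\max\{r,0\}$, define the \emph{threshold}
\[
t_\kappa(\gamma)=\sup_{\mu\ge0}\ \min\{\gamma S(\gamma\mu)^+,R(\mu)^+\},\qquad\gamma\in\Gamma .
\]
It is non-decreasing in $\gamma$. By the monotonicity of $S$ and $R$, every $\mu\ge0$ satisfies
\begin{equation}\label{sand}
\min\{\gamma S(\gamma\mu)^+,R(\mu)^+\}\le t_\kappa(\gamma)\le\max\{\gamma S(\gamma\mu)^+,R(\mu)^+\}.
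\end{equation}

A threshold is computed from one water-filling equation, namely $R(\mu)=\gamma S(\gamma\mu)$. Its roots form an interval, so the root returned is nonnegative whenever some root is. In that case $t_\kappa(\gamma)=R(\mu)^+$ by \eqref{sand}. Otherwise one side exceeds the other on all of $[0,\infty)$. The supremum is then the value at $0$ or the limit at $\infty$, and the limit is known from the box.

\subsection{Unbounded boxes}

\begin{lemma}\label{box}
A number $H>\|x^\star\|_\infty$ can be found with $O(N^3\log M)$ queries. Intersecting the box with $[-H,H]^N$ leaves the multipliers unchanged. After $2N$ further equations, each equation for the new box can be solved with at most one equation and $O(N^2)$ evaluations for the old box.
\end{lemma}
\begin{proof}See Appendix D.\end{proof}

\section{The main result}

\begin{theorem}\label{main}
Let $\X\subseteq\mathbb R^N$ be a nonempty polyhedron defined by $M\ge2$ inequalities.
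\begin{enumerate}
\item[(a)] If $\X$ is polybasic, a deterministic procedure finds a multiplier $\sigma^\star$, and hence the exact solution $x_n^\star=\xi_n(\sigma_n^\star)$, of every instance of $(\mathcal Q)$ that has a multiplier. It uses $O(N^9\log^3M)$ water-filling equations and $O(N^{11}\log^3M)$ evaluations.
\item[(b)] If $\X$ is not polybasic, there is a bounded box meeting $\X$ for which no deterministic procedure finds $x^\star$ after finitely many queries for all twice continuously differentiable, strongly convex costs.
\end{enumerate}
\end{theorem}

The procedure in (a) is Algorithm~1, preceded by Lemma~\ref{box} if the box is unbounded. Between merges it runs two families of binary searches.
\begin{itemize}
\item For each block $k$, it keeps a set $\mathcal M_k$ that contains every element of $\{w_k:w\in\V\}$ nearest to $z_k^\star$.
\item For each type $\kappa=(i,j,\alpha,\beta)$, it splits the sorted set $\Gamma$ into consecutive \emph{low}, \emph{undecided} and \emph{high} parts, such that
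\begin{equation}\label{inv}
t_\kappa(\gamma)\le\beta(z_j^\star-c_j)\ \text{ for low }\gamma,\qquad t_\kappa(\gamma)>\beta(z_j^\star-c_j)\ \text{ for high }\gamma .
\end{equation}
\end{itemize}

\begin{algorithm}[ht]
\caption{Exact solution of $(\mathcal Q)$ over a polybasic polyhedron.}
\begin{enumerate}
\item[1)] Start with singleton blocks and unit weights.
\item[2)] (New phase.) Form $\Z$, $\V$ and $\Gamma$. Put $K=m2^{m+3}$ and $\mathcal M_k=\{w_k:w\in\V\}$. For every type, make all of $\Gamma$ undecided.
\item[3)] (New round.)
\begin{enumerate}
\item[a)] Let $c_k$ be the lower median of $\mathcal M_k$. For every type, compute the thresholds of the largest low, the median undecided and the smallest high ratio, where these exist. Let $\mathcal S$ consist of these thresholds and all numbers $|w_k-c_k|$ with $w\in\V$, $1\le k\le m$. Put
\[
G_i=\{o_i,\bar z_i\}\cup\{c_i+r\gamma t/K:\ t\in\mathcal S,\ \gamma\in\Gamma,\ r\in\mathbb Z,\ |r|\le K^2\}.
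\]
\item[b)] Find a model pair $(z,p)$ by Lemma~\ref{lazy}, and evaluate $\eps$. If $\eps=0$, return $\sigma_n^\star=a_np_i$ for $n\in I_i$.
\item[c)] Apply Lemma~\ref{walk}. In case (i), merge the two blocks and go to 2).
\item[d)] If $|p_k(z_k-c_k)|>2^{m+1}\eps$ for some $k$, choose one such $k$. Keep only the elements of $\mathcal M_k$ strictly on the same side of $c_k$ as $z_k$. For every type involving $k$, make all of $\Gamma$ undecided. Go to 3).
\item[e)] Choose a type $(i,j,\alpha,\beta)$ with $\beta p_j>0$ whose median undecided ratio has a threshold $t$ with $|p_j|t\notin(A_j,A_j+\eps]$, where $A_j=p_j(d_j(p_j)-c_j)$. If $|p_j|t\le A_j$, make this ratio and all smaller ones low. Otherwise make it and all larger ones high. Go to 3).
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{progress}
Algorithm~1 maintains the two invariants above. Whenever it reaches step e), a type with the required property exists.
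\end{lemma}
\begin{proof}See Appendix E, which also proves Theorem~\ref{main}(a). Part (b) is proved in Appendix F.\end{proof}

\begin{theorem}\label{net}
Let $\X=\{x^0+Dy:\ y^-\le y\le y^+\}$, where $D$ has $Q$ columns, all sparse, and the bounds may be infinite. Then a multiplier of $(\mathcal Q)$ can be found with a number of queries, arithmetic operations and linear programs that is polynomial in $N$ and $Q$. Each linear program has polynomially many variables and constraints, and at most two nonzero entries per column or at most two per row.
\end{theorem}
\begin{proof}See Appendix G.\end{proof}

By \cite{DKNOV}, every linear program with at most two nonzero entries per column, or at most two per row, is solvable in strongly polynomial time.

\subsection{Remarks}

\begin{remark}
Theorem~\ref{main}(a) bounds the accesses to the costs. For a general polybasic polyhedron, the computation between queries enumerates $\V$ and may take exponential time. We bound that computation only in the setting of Theorem~\ref{net}.
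\end{remark}

\begin{remark}
The exponents have not been optimized. On triangular constraints and on polymatroids, the methods of \cite{DSP,VGJ,Gro} are much cheaper. The gain here is in the class of constraints, which by Theorem~\ref{main}(b) cannot be enlarged.
\end{remark}

\begin{remark}
Theorem~\ref{main}(b) concerns equations of the form \eqref{wf}. It does not exclude approximate methods, or exact methods built on other equations.
\end{remark}

\section{Graphical interpretation}

This section is informal and is not used in the proofs. Draw each $d_i$ as a demand curve. The model replaces it by a staircase whose corners touch the curve and whose steps lie on the side of $o_i$. All errors then have the same sign once quantities are multiplied by the prices $p_i$. In these units $z^\star$ is within $\eps$ of $z$.

If $z$ is far from every vertex on the scale $\eps$, two blocks can trade a large amount in either direction, and this fixes the ratio of their optimal prices. If $z$ is near a vertex but far from $c$, the search for the center advances. In the remaining case the polyhedron is viewed from a vertex near $c$, and blocks act as senders and receivers. The threshold is the amount that one receiver would obtain from one sender if the two were alone. A grid that is fine around the right thresholds leaves no block with a large error. Since some block has error at least $\eps/m$, one of the searches for a threshold must advance.

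\section{Particularization to power allocation problems}

\subsection{Energy harvesting with lossy storage and transfer}

Give each transmitter and each storage device one node per time slot. Arcs represent charging, discharging, storage until the next slot, and transfer between devices. Arc $e$ has an efficiency $\eta_e>0$ and carries an amount $y_e\in[0,C_e]$. The energy spent at node $n$ is
\[
x_n=E_n+\sum_{e\text{ into }n}\eta_ey_e-\sum_{e\text{ out of }n}y_e-y_n^{\rm spill},
\]
where $E_n$ is harvested and $y_n^{\rm spill}\ge0$ is discarded. Storage nodes have $l_n=u_n=0$. This includes inefficient batteries, hybrid storage and energy cooperation, the features studied in \cite{TY12,OSU,TY15}, in any combination.

Theorem~\ref{net} applies with any separable strictly convex costs, which may differ in form from node to node. For the mean-square-error costs $\lambda_n/x_n$ considered in \cite{DSP}, equation \eqref{wf} is piecewise affine in $|\mu|^{-1/2}$ with $O(N)$ pieces. For the costs $\lambda_ne^{-x_n}$ it is piecewise affine in $\log|\mu|$. In either case every query has a closed-form answer.

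\subsection{Multiple access over fading channels}

Suppose $N$ users must sustain fixed rates in each of $F$ fading states. In each state the feasible received powers form a contra-polymatroid $\mathcal C$ \cite{HT}. If state $s$ has probability $\pi_s$ and channel gains $h_{sn}>0$, the feasible average transmit powers form
\[
\X=\sum_{s=1}^F\pi_s\operatorname{diag}(h_{s1},\dots,h_{sN})^{-1}\mathcal C .
\]
This is a full-dimensional polybasic polyhedron with at most $FN^2$ edge directions. Each facet is spanned by $N-1$ of them, so $\log M=O(N\log(2NF))$. By Theorem~\ref{main}, a separable strictly convex cost of the average powers is minimized exactly with a number of queries polynomial in $N$ and $\log F$.

\section{Conclusions}

Finite water-filling extends from triangular constraints to all polybasic polyhedra and to no others. Whenever it is possible, polynomially many scalar equations in $N$ and $\log M$ suffice. Two questions remain open here: the optimal number of equations, and whether the intermediate computation can be made polynomial for every polybasic polyhedron.

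\section*{Appendix A\\ Proof of Lemmas \ref{subst} and \ref{exch}}

\emph{Lemma~\ref{subst}.} We first show that $y-y'$ is a sum of sparse vectors $g$ with
\begin{equation}\label{signs}
q'\cdot g\le0\le q\cdot g .
\end{equation}
Put $q(t)=(1-t)q'+tq$. By parametric linear programming, there are $0=t_0<\dots<t_s=1$ and points $v^1,\dots,v^s$ with $v^r\in\Phi(q(t))$ for $t\in[t_{r-1},t_r]$. Put $v^0=y'$ and $v^{s+1}=y$.

For $1\le r\le s$, write $v^{r+1}-v^r$ as a sum of sparse $g\in T(v^r)$. Each has $q(t_{r-1})\cdot g\le0$ and $q(t_r)\cdot g\le0$. The latter is an equality, since both points lie in $\Phi(q(t_r))$. Thus the affine function $q(t)\cdot g$ is non-decreasing and vanishes in $[0,1]$, which gives \eqref{signs}. For $r=0$, decompose $v^0-v^1$ in $T(v^1)$. Its summands $g$ have $q'\cdot g=0$ and $q(t_1)\cdot g\le0$, so their negatives satisfy \eqref{signs}.

It remains to show that $\sum_{k\in J}q_kg_k\ge0$ for each sparse $g$ satisfying \eqref{signs}. This sum equals $0$ or $q\cdot g$, unless $g$ has support $\{i,j\}$ with $i\in J$, $j\notin J$ and $q_j\ne0$. In that case put $r_k=q'_k/q_k$, so that $r_j\ge\lambda>\max\{r_i,0\}$. Then
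\[
0\le(r_jq-q')\cdot g=(r_j-r_i)q_ig_i,
\]
and so $q_ig_i\ge0$.

\emph{Lemma~\ref{exch}.} The functional $p$ is nonpositive on $T(w)$. If $i\to j$, it is nonzero on $\operatorname{span}(e_i,e_j)$ and vanishes on $e_j/p_j-e_i/p_i$. That vector is therefore on the boundary of the planar cone, and $|p_i/p_j|\in\Gamma$.

Next write $z-w$ as a sum of sparse $g\in T(w)$. Since $p\cdot(z-w)=0$, each has $p\cdot g=0$. Hence $(p_kg_k)_k$ is zero or a positive multiple of some $e_j-e_i$ with $i\to j$.

\section*{Appendix B\\ Proof of Lemmas \ref{model} and \ref{walk}}

\emph{Lemma~\ref{model}(i) and (ii).} By \eqref{mk}, $p_k$ is at least the price immediately to the right of $z_k$ and at most the price immediately to its left. If $p_k=0$, this forces $z_k=o_k$, and both statements are clear. By symmetry assume $p_k>0$, so that $z_k\le o_k$.

If $z_k=o_k$, (i) holds. Otherwise let $\ell$ be the largest level with $\ell\le z_k$. Then $p_k\ge\tau_k(\ell)$, so $d_k(p_k)\le\ell\le z_k$. This proves (i).

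If $\ell<z_k$ is a level, then $p_k\le\tau_k(\ell)$. Since $\tau_k(\ell)$ is the least root, $d_k(\theta p_k)>\ell$ for all $\theta\in[0,1)$. This proves the first part of (ii). Now let $z_k=\ell$ and $d_k(\theta p_k)\le\ell$. The price to the right of $z_k$ is negative if $\ell=o_k$, and equals $\tau_k(\ell)\le\theta p_k$ otherwise. This proves the second part.

\emph{Lemma~\ref{model}(iii).} Let $J=\{k:p_k^\star\ne0,\ p_k/p_k^\star<1\}$. By Lemma~\ref{subst},
\begin{equation}\label{J}
\sum_{k\in J}p_k^\star(y_k-z_k)\ge0\qquad\text{for all }y\in\Phi(p^\star).
\end{equation}
If $k\in J$ and $p_k^\star>0$, then (i) gives $z_k\ge d_k(\max\{0,p_k\})\ge d_k(p_k^\star)=z_k^\star$. The mirror inequalities hold if $p_k^\star<0$. Taking $y=z^\star$ in \eqref{J} shows that all of them are equalities. So for $k\in J$ we have $z_k=z_k^\star$, and $d_k(\theta p_k^\star)=z_k^\star$ for $\theta<1$ close to $1$.

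By \eqref{J}, $z^\star$ now minimizes $\sum_{k\in J}p_k^\star y_k$ over $\Phi(p^\star)$. As $\Z$ is a polyhedron, $z^\star$ remains a maximizer when the entries of $p^\star$ in $J$ are multiplied by $\theta<1$ close to $1$. The new vector lies in $\Pi$, so minimality of $p^\star$ forces $J=\emptyset$. This says that each $p_k^\star$ lies between $0$ and $p_k$.

By monotonicity, $p_k(z_k^\star-d_k(p_k))\ge0$ for all $k$. These numbers sum to at most $\eps$, because $p\cdot z^\star\le p\cdot z$. This proves (iii).

If $\eps=0$, then $z_k=d_k(p_k)=z_k^\star$ whenever $p_k\ne0$. If $p_k=0$, then $p_k^\star=0$ and all three equal $o_k$. Hence $p\in\Pi$.

\emph{Lemma~\ref{walk}.} For $v\in\Phi(p)$ put $E(v)=\sum_k[p_k(v_k-d_k(p_k))]^+$, so that $E(z)=\eps$. For $i\ne j$ with $p_ip_j\ne0$ put $g^{ij}=e_j/p_j-e_i/p_i$. We claim that
\begin{equation}\label{cert}
v\pm\lambda g^{ij}\in\Z\ \text{ for some }\lambda>E(v)\quad\Longrightarrow\quad p_i^\star/p_i=p_j^\star/p_j .
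\end{equation}
Both ratios are nonnegative by Lemma~\ref{model}(iii). Suppose the first is smaller, and put $J=\{k:p_k\ne0,\ p_k^\star/p_k<p_j^\star/p_j\}$. Then $i\in J$ and $j\notin J$. Lemma~\ref{subst} with $y=v+\lambda g^{ij}$ and $y'=z^\star$, followed by Lemma~\ref{model}(iii), gives
\[
\lambda\le\sum_{k\in J}p_k(v_k-z_k^\star)\le E(v).
\]
This is a contradiction, and \eqref{cert} follows by symmetry.

Start at $v=z$. While the smallest face containing $v$ is parallel to some $g^{ij}$, test the hypothesis of \eqref{cert}. If it holds, we have outcome (i). Otherwise a step $\pm\lambda g^{ij}$ with $\lambda\le E(v)$ reaches a face of lower dimension, and at most doubles $E(v)$. There are at most $m$ steps, so each $p_kv_k$ changes by at most $2^m\eps$ in total.

The direction space of the final face is the lineality space of $T(v)$. It is spanned by sparse vectors $g$, each with $p\cdot g=0$. None is a nonzero multiple of a $g^{ij}$, so all are supported on $\{k:p_k=0\}$. Any $w\in\V$ in that face therefore has $p_kw_k=p_kv_k$ for all $k$, and gives outcome (ii).

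\section*{Appendix C\\ Proof of Lemma \ref{lazy}}

For a grid $G'$, let $z(G')$ be the model solution of least Euclidean norm. Call a cell of block $i$ \emph{adjacent} to $z$ if its closure contains $z_i$. Each block has at most two such cells. If two grids have the same cells adjacent to $z$, their model costs differ by a constant near $z$. By convexity, being the optimal point of least norm is a local property. So if $z$ is that point for one of the two grids, it is also that point for the other.

Let $G^\circ$ consist of the at most $3m$ finite endpoints of the cells of $G$ adjacent to $z(G)$. Let $G'\subseteq G$ be a grid, and suppose no point of $G^\circ$ lies in a cell of $G'$ adjacent to $z(G')$. Applying the observation twice gives
\begin{equation}\label{local}
z(G')=z(G'\cup G^\circ)=z(G).
\end{equation}

Give each level of $G$ weight $1$, and repeat the following steps.
\begin{enumerate}
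\item Form $G'_i$ from $o_i$, $\bar z_i$ and at most $12m$ weighted quantiles of $G_i$, so that each cell holds at most a fraction $1/(12m)$ of the weight of $G_i$.
\item Query the prices of $G'$ and compute $z'=z(G')$.
\item Query the prices of the cells of $G$ adjacent to $z'$. They determine all $p$ satisfying \eqref{mk} at $z'$ for the grid $G$. If there is such a $p$, return $z'$ with one of least $\ell_1$ norm.
\item Otherwise double the weight of each level of $G$ that lies in a cell of $G'$ adjacent to $z'$.
\end{enumerate}
Each repetition uses $O(m^2)$ equations. An unsuccessful one multiplies the total weight by at most $1+1/(6m)$. By \eqref{local}, it also doubles the weight of a point of $G^\circ$. After $r\ge1$ unsuccessful repetitions we thus have $2^{r/(3m)}\le|G|e^{r/(6m)}$. Since $(\ln2)/3>1/6$, it follows that $r=O(m\log(2|G|))$.

\section*{Appendix D\\ Proof of Lemma \ref{box}}

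Use singleton blocks, unit weights and $c=0$. Section II-D remains valid for extended-valued functions under our convention on roots, and a threshold may now be $+\infty$. A binary search in $\Gamma$ for each type finds the largest finite threshold $U$, where $U=0$ if there is none. This takes $O(N^3\log M)$ queries. Put $W=\max_{w\in\V}\|w\|_\infty$ and $\bar\gamma=\max\Gamma\ge1$.

Take a multiplier $\sigma$ and $w\in\V\cap\Phi(\sigma)$. By Lemma~\ref{exch} and path decomposition,
\[
(\sigma_k(x_k^\star-w_k))_k=\sum_{i\to j}\lambda_{ij}(e_j-e_i),\qquad\lambda_{ij}\ge0,
\]
where $\lambda_{ij}>0$ only if entry $i$ is negative and entry $j$ is positive. For such a pair take $\kappa=(i,j,\operatorname{sgn}\sigma_i,\operatorname{sgn}\sigma_j)$, $\gamma=|\sigma_i/\sigma_j|$ and $\mu=|\sigma_j|$. Both $\gamma S(\gamma\mu)$ and $R(\mu)$ are finite and at least $\lambda_{ij}/|\sigma_j|-\bar\gamma W$. By \eqref{sand} the threshold is finite, and $\lambda_{ij}/|\sigma_j|\le U+\bar\gamma W$. Consequently
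\[
|x_k^\star|\le W+N\bar\gamma(U+\bar\gamma W)\qquad\text{if }\sigma_k\ne0 .
\]
If $\sigma_k=0$, then $x_k^\star=\xi_k(0)$. Choose $H$ larger than this bound and than all finite $|\xi_k(0)|$.

The new box clips $\xi_n$ to $[-H,H]$. This does not change the set where $\xi_n=x_n^\star$, so the multipliers are the same.

Solve $\xi_n(\sigma)=\pm H$ once for each $n$. For a clipped equation, these roots give at most $2N$ breakpoints in $\mu$, to which we add $0$. Between consecutive breakpoints each term is either constant or unclipped. Evaluate the left side at all breakpoints, and return $0$ if it is a root. Otherwise the values identify the interval that contains the root of least absolute value, if a root exists. One unclipped equation, with the constant terms moved to the right side, finds that root or shows that there is none.

\section*{Appendix E\\ Proof of Lemma \ref{progress} and Theorem \ref{main}(a)}

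In a given round put
\begin{align*}
A_k(\theta)&=p_k(d_k(\theta p_k)-c_k),& A_k&=A_k(1),& B_k&=p_k(z_k-c_k),\\
Y_k&=p_k(z_k^\star-c_k),& W_k&=p_k(w_k-c_k),
\end{align*}
where $w$ is the point found in step c). The function $A_k(\theta)$ is continuous and non-increasing. By Lemma~\ref{model},
\begin{equation}\label{br}
B_k,Y_k\in[A_k,A_k+\eps],\qquad\sum_k(B_k-A_k)=\eps .
\end{equation}

\emph{The invariants.} In step d), let $v$ be an element of $\{w'_k:w'\in\V\}$ nearest to $z_k^\star$. Then $|p_k(v-z_k^\star)|\le|W_k-Y_k|\le(2^m+1)\eps$. Hence $|p_k(v-z_k)|\le(2^m+2)\eps<|B_k|$, so $v$ is kept. Only $c_k$ changes, and all types that depend on it are reset. Step e) preserves \eqref{inv}, by \eqref{br} and the monotonicity of $t_\kappa$.

\emph{Existence of a type in step e).} Suppose that step e) is reached and no type qualifies. Then $\eps>0$. With $\Omega=2^{m+2}\eps$, steps c) and d) give
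\begin{equation}\label{om}
|B_k|+\eps\le\Omega,\qquad|W_k|\le\Omega,\qquad K\ge2m,\qquad\Omega/K<\eps/m .
\end{equation}
In particular $|A_k|$, $|Y_k|$ and $A_k+\eps$ are at most $\Omega$.

\smallskip
\emph{Claim. If $i\to j$, there is $t\in\mathcal S$ such that $s_{ij}:=|p_j|t$ is at most $\Omega$ and}
\begin{equation}\label{claim}
A_i<-s_{ij}\quad\Longrightarrow\quad A_j(\theta)\le s_{ij}\text{ for some }\theta\in[0,1),\text{ and }B_j\le s_{ij}.
\end{equation}

Take $\kappa=(i,j,\operatorname{sgn}p_i,\operatorname{sgn}p_j)$ and $\gamma=|p_i/p_j|\in\Gamma$. At $\mu=\theta|p_j|$, \eqref{sand} reads
\begin{equation}\label{sand2}
\min\{(-A_i(\theta))^+,A_j(\theta)^+\}\le|p_j|t_\kappa(\gamma)\le\max\{(-A_i(\theta))^+,A_j(\theta)^+\}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\gamma$ is undecided, let $t$ be the threshold of the median undecided ratio. Since $\kappa$ does not qualify, $A_j<s_{ij}\le A_j+\eps\le\Omega$.
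\item If $\gamma$ is high, let $t$ be the threshold of the smallest high ratio. By \eqref{inv} and \eqref{sand2}, $A_j\le Y_j<s_{ij}\le|p_j|t_\kappa(\gamma)\le\Omega$.
\item If $\gamma$ is low, let $t$ be the threshold of the largest low ratio. Then $|p_j|t_\kappa(\gamma)\le s_{ij}\le Y_j\le\Omega$.
\end{itemize}
In the first two cases, $A_j(\theta)\le s_{ij}$ for $\theta$ near $1$ by continuity. In the third case, $A_i<-s_{ij}$ gives $-A_i(\theta)>s_{ij}$ for $\theta$ near $1$, and then \eqref{sand2} gives $A_j(\theta)\le s_{ij}$. Finally, $c_j+t\operatorname{sgn}p_j$ is a level, so Lemma~\ref{model}(ii) gives $B_j\le s_{ij}$. This proves the claim.

\smallskip
By \eqref{br}, some $i$ has $B_i-A_i\ge\eps/m$, and then $p_i\ne0$. By Lemma~\ref{model}(ii) and continuity, the open interval $(A_i,B_i)$ contains no number $p_i(\ell-c_i)$ with $\ell\in G_i$. Since $c_i$ is a level, either $A_i\ge0$ or $B_i\le0$.

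Call $s\in[0,\Omega]$ \emph{available} if $s=|p_i|\gamma t$ with $\gamma\in\Gamma$ and $t\in\mathcal S$. For an available $s>0$, the levels include an equally spaced subdivision of $[-Ks,Ks]$ in these units. Its spacing $s/K$ is less than $B_i-A_i$, so $(A_i,B_i)$ misses $[-Ks,Ks]$. Thus one of the following holds for all available $s$:
\[
\text{(I)}\quad B_i>A_i\ge Ks,\qquad\qquad\text{(II)}\quad A_i<B_i\le-Ks .
\]
By Lemma~\ref{exch}, the following numbers are available: $|W_i|$; $|W_k|$ and $s_{ki}$ when $k\to i$; and $|W_k|$ and $s_{ik}$ when $i\to k$.

\emph{Case (I).} Let $J=\{i\}\cup\{k:k\to i\}$. No arrow enters $J$ from outside, so $\sum_{k\in J}(B_k-W_k)\le0$ by Lemma~\ref{exch}. Let $s$ be the largest of the numbers $|W_k|$ with $k\in J$ and $s_{ki}$ with $k\to i$. For $k\to i$ we have $B_i>s_{ki}$, so \eqref{claim} gives $B_k\ge A_k\ge-s$. Therefore
\[
\sum_{k\in J}(B_k-W_k)>(K-1)s-2(m-1)s\ge0,
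\]
a contradiction.

\emph{Case (II).} Let $J=\{i\}\cup\{k:i\to k\}$. No arrow leaves $J$, so $\sum_{k\in J}(B_k-W_k)\ge0$. Let $s$ be the largest of the numbers $|W_k|$ with $k\in J$ and $s_{ik}$ with $i\to k$. Since $A_i<-s$, \eqref{claim} gives $B_k\le s$ whenever $i\to k$. Therefore
\[
0\le\sum_{k\in J}(B_k-W_k)\le(2m-1-K)s,
\]
which forces $s=0$. On $J$ we then have $W_k=0$ and $B_k\le0$, and hence $B_k=0$. So $z_k=w_k=c_k$ for all $k\in J$.

Moreover, $A_k(\theta)\le0$ for all $k\in J$ and all $\theta<1$ near $1$. For $k=i$ this follows from $A_i<0$, and for the other $k$ from \eqref{claim}. Multiply the entries of $p$ in $J$ by such a $\theta$, and call the result $p'$. By Lemma~\ref{model}(ii), $-p'_k\in\partial\varphi_k(z_k)$ for all $k$.

Take finitely many sparse generators $g$ of $T(w)$. Those with $p\cdot g<0$ have $p'\cdot g<0$ when $\theta$ is near $1$. Those with $p\cdot g=0$ have $p'\cdot g\le0$, because no arrow leaves $J$. Hence $w\in\Phi(p')$. Since $z$ and $w$ agree on $J$, we also have $p'\cdot(z-w)=p\cdot(z-w)=0$, so $z\in\Phi(p')$. Thus $p'$ satisfies \eqref{mk} and has smaller $\ell_1$ norm than $p$. This contradiction proves Lemma~\ref{progress}.

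\emph{Theorem~\ref{main}(a).} The initial partition is valid, and merges preserve validity by Lemma~\ref{walk}. The vector returned in step b) is a multiplier by Lemma~\ref{model}.

Put $\Lambda=N\log_2M$. Then $\log|\V|$, $\log|\Gamma|$ and $\log|G|$ are all $O(\Lambda)$. There are at most $N$ phases. Step d) at least halves a set $\mathcal M_k$, which never becomes empty, so it occurs $O(N\Lambda)$ times per phase. Each occurrence resets $O(N)$ of the $O(N^2)$ types. Between resets, a type is chosen in step e) $O(\Lambda)$ times. A phase therefore has $O(N^2\Lambda^2)$ rounds.

By Lemma~\ref{lazy}, a round uses $O(N^3\Lambda)$ equations, including those for the thresholds. It also uses $O(N^3)$ evaluations. The total is $O(N^6\Lambda^3)=O(N^9\log^3M)$ queries. For an unbounded box, Lemma~\ref{box} adds $O(N^2)$ evaluations per equation.

\section*{Appendix F\\ Proof of Theorem \ref{main}(b)}

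Choose $v\in\X$ whose tangent cone is not generated by sparse vectors. The cone is the union of its intersections with the orthants. So one of these intersections has an extreme ray $g$ with at least three nonzero entries, say $g_1g_2g_3\ne0$. Take the unit box with corner $v$ that extends into this orthant. Its intersection with $\X$ is a polytope with an edge in direction $g$.

Let $\hat x$ be the midpoint of that edge. Let $\hat\sigma$ lie in the relative interior of its normal cone, which spans $g^\perp$. Consider costs with
\[
h_n(x):=-f_n'(x)=\hat\sigma_n-(x-\hat x_n)+\psi_n(x),
\]
where $\psi_n=0$ for $n>3$, and $\psi_1,\psi_2,\psi_3$ have $C^1$ norm at most a small fixed $\delta<1/2$. The equation $\sum_ng_nh_n(\hat x_n+tg_n)=0$ has a unique root $t$, close to $0$. At that root the vector $(h_n)_n$ lies in $g^\perp$ near $\hat\sigma$, and hence in the normal cone. So $x^\star=\hat x+tg$, and its first three coordinates are strictly inside their intervals.

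Run a deterministic procedure against an adversary that starts with $\psi=0$. For $n\le3$, the adversary keeps a finite set $P_n$. It contains $l_n$, $u_n$, all returned values of $\xi_n$, and the values $\xi_n(a_n\mu)$ at all returned roots of equations involving $n$.

Earlier answers stay correct as long as each $h_n$ is unchanged on $P_n$. Indeed, returned values and roots remain values and roots. A root at which some $\xi_n$ is strictly inside its interval is unique. The roots at which all terms are at their bounds, and the absence of a root, depend only on the box and on the values of the $h_n$ at its endpoints.

The adversary maintains $x_n^\star\notin P_n$ for $n=1,2,3$. It handles each query in three steps.
\begin{enumerate}
\item Suppose the query is an equation involving both indices $1$ and $2$. The adversary adds small smooth bumps to $h_1,h_2,h_3$ near $x_1^\star,x_2^\star,x_3^\star$, vanishing on the sets $P_n$. It chooses the first two so that $(h_1(x_1^\star),h_2(x_2^\star))$ is not a multiple of $(a_1,a_2)$. It chooses the third so that $\sum_ng_nh_n(x_n^\star)$ stays zero. Then $x^\star$ does not move.
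\item It answers truthfully and updates the sets $P_n$. For $n\le3$, we have $\xi_n(\sigma)=x_n^\star$ only if $\sigma=h_n(x_n^\star)$. So, whatever the query, $x_n^\star\notin P_n$ still holds for some $n\in\{1,2\}$.
\item It adds to that $h_n$ a small bump that vanishes on $P_n$ but not at $x_n^\star$. This changes $t$ by an arbitrarily small nonzero amount, and restores the invariant for all three indices.
\end{enumerate}
The $C^1$ norms of all bumps are chosen to sum to less than $\delta$.

If the procedure never stops, the costs converge to an admissible instance consistent with every answer, and the procedure does not stop on that instance. If it stops, one more bump changes $x^\star$ without changing any answer. The output is then wrong for one of the two instances.

\section*{Appendix G\\ Proof of Theorem \ref{net}}

By shifting, negating and splitting variables, assume that each $y_e$ ranges over $[0,\infty)$ or $[0,C_e]$. We remove the upper bounds by the usual node splitting. Let $\alpha e_i+\beta e_j$ be a column with $C_e<\infty$, where a coefficient may be zero. Add a variable $y'_e\ge0$ and a new coordinate $y_e+y'_e$, fixed at $C_e$ by its box. Replace $\beta y_e$ in row $j$ by $\beta C_e-\beta y'_e$.

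The columns stay sparse. A multiplier extends to the new problem by giving the new coordinate the value $-\max\{\alpha\sigma_i,-\beta\sigma_j\}$. Conversely, a multiplier of the new problem restricts to one of the old. We may therefore assume $\X=x^0+\{Dy:y\ge0\}$, with $N+Q$ increased by at most a constant factor.

In every phase, $\Z$ is a translate of the cone generated by the sparse columns of $LD$. Its apex $Lx^0$ lies in every face, so we take $\V=\{Lx^0\}$ and $c=w=Lx^0$. Run Algorithm~1 with $K=m(Q+2)$, and replace steps c) and d) by the following test.

The model solution comes with $y\ge0$ such that $z-c=LDy$. Each column $g$ of $LD$ with $y_e>0$ satisfies $p\cdot g=0$ and $z\pm y_eg\in\Z$. If $y_e|p_ig_i|>\eps$ for some such column and some $i$, then \eqref{cert} certifies a merge. Otherwise $|B_k|\le Q\eps$ and $W_k=0$ for all $k$, so \eqref{om} holds with $\Omega=(Q+1)\eps$. The existence argument in Appendix E uses steps c) and d) only through \eqref{om} and $w\in\V\cap\Phi(p)$. Hence step e) succeeds.

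Now $|\Gamma|\le2m^2$, so the grids and the number of rounds are polynomially bounded. We query all prices of each grid instead of using Lemma~\ref{lazy}. Apart from polynomially many arithmetic operations, the remaining work consists of these linear programs.
\begin{itemize}
\item The ratios in $\Gamma$ come from the finite extreme values of $g_j$ subject to $g=LDy$, $y\ge0$, $g_i=\pm1$ and $g_k=0$ for $k\ne i,j$.
\item The programs for $\bar x$ and for the model add bounded variables that each occur in one row. After slack variables are introduced, they have at most two nonzero entries per column, as do the programs for $\Gamma$.
\item The vector $p$ minimizes $\sum_kr_k$ subject to $-r_k\le p_k\le r_k$, the interval constraints in \eqref{mk}, and $p\cdot g\le0$ for every column $g$, with equality when $y_e>0$. This program has at most two nonzero entries per row.
\end{itemize}
The reduction of Lemma~\ref{box} needs only $\V$, $\Gamma$ and thresholds, so it obeys the same bounds.

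\begin{thebibliography}{99}
\bibitem{DSP} A. A. D'Amico, L. Sanguinetti and D. P. Palomar, ``Convex separable problems with linear and box constraints in signal processing and communications,'' arXiv preprint, July 2014.
\bibitem{Hoch} D. S. Hochbaum, ``Lower and upper bounds for the allocation problem and other nonlinear optimization problems,'' \emph{Math. Oper. Res.}, vol. 19, 1994.
\bibitem{PS} A. Padakandla and R. Sundaresan, ``Separable convex optimization problems with linear ascending constraints,'' \emph{SIAM J. Optim.}, vol. 20, 2009.
\bibitem{VGJ} T. Vidal, D. Gribel and P. Jaillet, ``Separable convex optimization with nested lower and upper constraints,'' \emph{INFORMS J. Optim.}, vol. 1, 2019.
\bibitem{Fuj} S. Fujishige, ``Lexicographically optimal base of a polymatroid with respect to a weight vector,'' \emph{Math. Oper. Res.}, vol. 5, 1980.
\bibitem{Gro} H. Groenevelt, ``Two algorithms for maximizing a separable concave function over a polymatroid feasible region,'' \emph{European J. Oper. Res.}, vol. 54, 1991.
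\bibitem{FMTK} S. Fujishige, K. Makino, T. Takabatake and K. Kashiwabara, ``Polybasic polyhedra: structure of polyhedra with edge vectors of support size at most 2,'' \emph{Discrete Math.}, vol. 280, 2004.
\bibitem{V17} L. A. V\'egh, ``A strongly polynomial algorithm for generalized flow maximization,'' \emph{Math. Oper. Res.}, vol. 42, 2017.
\bibitem{OV} N. Olver and L. A. V\'egh, ``A simpler and faster strongly polynomial algorithm for generalized flow maximization,'' \emph{J. ACM}, vol. 67, 2020.
\bibitem{DKNOV} D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. V\'egh, ``A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column,'' in \emph{Proc. STOC}, 2024, pp. 1561--1572.
\bibitem{O10} J. B. Orlin, ``Improved algorithms for computing Fisher's market clearing prices,'' in \emph{Proc. STOC}, 2010, pp. 291--300.
\bibitem{GTV} J. Garg, S. Taherijam and V. V. Vazirani, ``A strongly polynomial algorithm for Arctic auctions,'' arXiv:2604.24756, 2026.
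\bibitem{V14} L. A. V\'egh, ``Concave generalized flows with applications to market equilibria,'' \emph{Math. Oper. Res.}, vol. 39, 2014.
\bibitem{V16} L. A. V\'egh, ``A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives,'' \emph{SIAM J. Comput.}, vol. 45, 2016.
\bibitem{CLM} B. Cui, H. Li and X. Miao, ``Extending Tardos's theorem to separable convex quadratic programming,'' arXiv:2610.07465, 2026.
\bibitem{TY12} K. Tutuncuoglu and A. Yener, ``Communicating using an energy harvesting transmitter: Optimum policies under energy storage losses,'' arXiv:1208.6273, 2012.
\bibitem{OSU} O. Ozel, K. Shahzad and S. Ulukus, ``Optimal scheduling for energy harvesting transmitters with hybrid energy storage,'' arXiv:1305.5530, 2013.
\bibitem{TY15} K. Tutuncuoglu and A. Yener, ``Energy harvesting networks with energy cooperation: Procrastinating policies,'' arXiv:1508.05084, 2015.
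\bibitem{HS} D. S. Hochbaum and J. G. Shanthikumar, ``Convex separable optimization is not much harder than linear optimization,'' \emph{J. ACM}, vol. 37, 1990.
\bibitem{O93} J. B. Orlin, ``A faster strongly polynomial minimum cost flow algorithm,'' \emph{Oper. Res.}, vol. 41, 1993.
\bibitem{Cla} K. L. Clarkson, ``Las Vegas algorithms for linear and integer programming when the dimension is small,'' \emph{J. ACM}, vol. 42, 1995.
\bibitem{HT} S. V. Hanly and D. N. C. Tse, ``Multiaccess fading channels, Part II: Delay-limited capacities,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\end{thebibliography}
\end{document}
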